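# Length Generalization of Transformers: Optimal Training Length via Shapley–Folkman Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long training inputs must be before agreement of two transformers on those inputs forces agreement within $\epsilon$ at every length. For norm-bounded causal softmax transformers with local relative position biases, the best known bound is $O(\epsilon^{-\max\{3,1/\gamma\}})$, where $\gamma$ is the positional margin. It covers two layers. We show that at every depth $L\ge2$ the answer is
$$\Theta\Big(\frac{\tau}{\epsilon^2}\min\Big\{\sqrt d,\frac1\epsilon\Big\}+\Big(\frac\tau\epsilon\Big)^{1/\gamma}\Big),$$
where $\tau$ is the bias window and $d\ge 64$ is the head dimension. For a fixed architecture the exponent $3$ therefore drops to $2$, and no further. Without positional information, the answer at fixed $d$ is $\Theta(\epsilon^{-1}\log^{L-1}(1/\epsilon))$. The main tool is a causal form of the Shapley–Folkman–Starr theorem, which shortens an input by rounding where earlier work shortened it by sampling.

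## 1 Introduction

Transformers are trained on inputs of bounded length and are often run on longer ones. Whether they remain accurate depends on the task and on the positional encoding [9]. Huang et al. [7] introduced limit transformers to study this question. They proved that some finite training length suffices, and left its size open.

Izzo, Nichani and Lee [8] gave the first quantitative answer. Suppose that two transformers are $\epsilon$-close on all inputs of length at most $N$. How large must $N$ be for them to be $O(\epsilon)$-close everywhere? For two softmax layers they obtained $N=O(\epsilon^{-\max\{3,1/\gamma\}})$, by simulating a long input with a random subsequence. Their theorem leaves the optimal exponent undetermined and does not cover deeper networks.

Our approach comes from work on generative adversarial networks. Arora et al. [1] simulate a mixed strategy by sampling $\widetilde O(1/\epsilon^2)$ generators. Zhang et al. [16] observe that the opponent sees only finitely many statistics of the ensemble. The Shapley–Folkman lemma then rounds the mixture with a total error that does not grow with the number of generators, and $\widetilde O(1/\epsilon)$ generators suffice.

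We apply this idea to inputs. Cut a long input into $M$ pairs of adjacent blocks of length $B$. The long input is a mixed strategy that plays each block of a pair with weight $1/2$. A short input, of length $N=MB$, is a pure strategy that keeps one block from each pair. The seams between blocks cost $\tau/B$. Sampling the blocks costs $1/\sqrt M$, which leads to the rate $N^{-1/3}$. But an attention query reads only $d+1$ statistics of the past, and we show that rounding costs only $\sqrt d/M$. This gives our main finding: *the worst-case length generalization error of a fixed architecture decays as $N^{-\min\{1/2,\gamma\}}$.*

**Our Contributions.**

- We prove that every input has a short subsequence with nearly the same output (Theorem 1). The upper bound on the training length follows (Corollary 2).

  *Differences from prior work.* a) The bound of [8] covers two layers, with relative biases in the first layer only and no absolute embeddings. Ours covers any depth, biases in all layers, and periodic absolute embeddings. b) The exponent falls from $\max\{3,1/\gamma\}$ to $\max\{2,1/\gamma\}$. c) Our bound does not depend on the vocabulary size.

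- We prove a lower bound that matches in $\epsilon$, $d$ and $\tau$ simultaneously, with no logarithmic loss (Theorem 3). It holds already for the two-layer class of [8].

- We determine the optimal rate when positional information is absent or confined to the last layer (Theorem 4). This includes depth one without absolute embeddings.

## 2 Length Generalization of Transformers

We first fix the notation and the model.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Inputs are nonempty strings over a finite alphabet. The prefix average of a sequence $a$ is $(\mathsf Aa)(n)=\frac1n\sum_{i\le n}a(i)$. The positive constants $C,c$, and those hidden in $\asymp$, depend only on the parameters $L,H,R,\gamma$ below. They may change from line to line.

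### 2.1 Model Setup

**Preliminaries.** We use the infinite-precision limit transformer of [8], with $L$ layers of $H$ heads. On input $x$, set $\mathbf y_i^0=E(x_i)+\mathbf p_i$. Each head $h$ of layer $l$ has its own matrices $Q,K,V$ and its own bias function $\phi$. It forms $\mathbf q_i=Q\mathbf y_i^{l-1}$, $\mathbf k_j=K\mathbf y_j^{l-1}$, $\mathbf v_j=V\mathbf y_j^{l-1}$ and outputs
$$\mathbf o_i^{lh}=\frac{\sum_{j\le i}i^{\phi(i-j)}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le i}i^{\phi(i-j)}e^{\langle \mathbf q_i,\mathbf k_j\rangle}}.$$
Thus the relative bias is scaled by $\log i$, which lets local information survive at large lengths. The layer then computes
$$\mathbf Y_i=\mathbf y_i^{l-1}+\sum_h\mathbf o_i^{lh},\qquad \mathbf y_i^l=\mathbf Y_i+W_2\,\psi(W_1\mathbf Y_i+\mathbf b),$$
with its own $W_1,W_2,\mathbf b,\psi$. The output is $f(x)=U\mathbf y^L_{|x|}$. A layer is *biased* if one of its heads has $\phi\not\equiv0$.

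Fix integers $d,\tau,\Delta\ge1$ and $\gamma\in(0,1]$. The class $\mathcal T$ consists of the transformers with the following properties.

- *Norms.* Each $\psi$ is a $1$-Lipschitz map. All weight matrices and all vectors $E(a),\mathbf p_i,\mathbf b,\psi(\mathbf 0)$ have norm at most $R$.
- *Head dimension.* Each $V$ has rank at most $d$.
- *Locality and periodicity.* We have $\phi(s)=0$ for $s>\tau$, and $\mathbf p_{i+\Delta}=\mathbf p_i$.
- *Margin.* For each head, let $\phi^*$ be the largest of $1,\phi(0),\dots,\phi(\tau)$. Each of these numbers equals $\phi^*$ or is at most $\phi^*-\gamma$.

The last condition always holds for some $\gamma>0$. The alphabet, the embedding width and the MLP width are unrestricted.

**The length gap.** For a class $\mathcal C$, define
$$G(N;\mathcal C)=\sup_{f,g\in\mathcal C}\Big[\sup_x\|f(x)-g(x)\|-\max_{|z|\le N}\|f(z)-g(z)\|\Big],$$
where $f$ and $g$ share an alphabet and an output space. The *training length* at accuracy $\epsilon$ is the least $N$ with $G(N;\mathcal C)\le\epsilon$.

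## 3 Analysis of the Training Length

This section states matching upper and lower bounds and compares them with earlier results. The proofs are in Appendix A.

### 3.1 Length Gap

Define
$$\rho(N)=\min\Big\{\Big(\frac{(\tau+\Delta)\sqrt d}{N}\Big)^{1/2},\Big(\frac{\tau+\Delta}{N}\Big)^{1/3}\Big\}+\frac{\tau}{N^{\gamma}}.$$

**Theorem 1.** *For every $f\in\mathcal T$, every input $x$ and every $N\ge1$, there is a subsequence $z$ of $x$ with $|z|\le N$ and $\|f(x)-f(z)\|\le C\rho(N)$.*

**Remark 1.** The Shapley–Folkman lemma [13] does not apply directly. Causal attention reads every prefix, and different queries read different statistics, so the total number of statistics grows with the input. Lemma 7 controls all of them in a weighted mean-square sense. It charges each query only for its own $d+1$ dimensions.

**Corollary 2.** *We have $G(N;\mathcal T)\le C\rho(N)$. In particular, for $\epsilon\in(0,1]$, the gap is at most $\epsilon$ once*
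$$N\ge C\Big(\frac{\tau+\Delta}{\epsilon^2}\min\Big\{\sqrt d,\frac1\epsilon\Big\}+\Big(\frac\tau\epsilon\Big)^{1/\gamma}\Big).$$

### 3.2 Existence of Hard Instances

The bound cannot be improved even when the two transformers agree exactly on short inputs.

**Theorem 3.** *Let $L,H,R\ge2$, $d\ge64$ and $\Delta\le\tau$. For every $N\ge 1$ there is a scalar-valued ReLU transformer $f\in\mathcal T$ such that*
$$f(z)=0\ \text{ for all }|z|\le N,\qquad \sup_xf(x)\ge c\min\{1,\rho(N)\}.$$
*It has width $O(d)$, no absolute embeddings, and nonnegative biases in the first layer only. Consequently $G(N;\mathcal T)\asymp\min\{1,\rho(N)\}$.*

For $\epsilon$ below a constant, Corollary 2 and Theorem 3 give the training length stated in the abstract.

**Related Work.** The closest result is the two-layer theorem of [8]. It gives $N\lesssim(\max\{C(f),C(g)\}/\epsilon)^{\max\{3,1/\gamma\}}$, where $C(f)$ is exponential in weight norms and polynomial in $\tau$ and the vocabulary size. The model, the reduction to simulation and the use of contiguous blocks come from that paper.

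Recent work [14] obtains testing rates, sharp in several cases, for rotary decoders of any fixed depth with bounded attention scores. The local biases considered here produce unbounded scores. Henry et al. [6] prove generalization bounds for multi-layer transformers and discuss positional encodings as a possible extension. Yang et al. [15] show that no computable length bound exists for exact language identification by two-layer transformers. That is consistent with our results, which allow an additive error in a continuous output.

Repeated halving is a standard device in discrepancy theory [12]. It has been combined with the feature map of the exponential kernel to compress the keys and values of an attention computation [5, 10]. Our task differs because deleting input tokens changes the later hidden states in every layer and breaks local windows. Precedents for the rounding lemma are given in Appendix B.

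## 4 Depth, Head Dimension and Positional Information

We now isolate the cause of the rate $N^{-1/2}$. Let $\mathcal T_{\rm last}\subset\mathcal T$ consist of the transformers with $\mathbf p_i=\mathbf 0$ whose first $L-1$ layers are unbiased. Let $\mathcal T_{\rm none}\subset\mathcal T_{\rm last}$ consist of those whose last layer is also unbiased. Define
$$\rho_0(N)=\frac{\sqrt{\min\{d,N\}}}{N}\Big(1+\log_+\frac Nd\Big)^{L-1}.$$

**Theorem 4.** *Let $L\ge1$ and $H,R,d\ge2$. Then*
$$G(N;\mathcal T_{\rm none})\asymp\rho_0(N),\qquad G(N;\mathcal T_{\rm last})\asymp\min\{1,\rho_0(N)+\tau N^{-\gamma}\}.$$

A model without positional information is a rotary model with zero frequencies, so this setting overlaps that of [14]. In Theorem 4 we claim novelty only for the joint dependence on the parameters, and not for the order in $N$ alone.

The theorems have three consequences for the worst case.

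**An early positional bias nearly squares the training length.** Take $\gamma=1$ and fix $d$. The training length is $\widetilde\Theta(1/\epsilon)$ for $\mathcal T_{\rm last}$. It is $\Theta(1/\epsilon^2)$ once the first of two layers may be biased, even with $\tau=1$.

**Capacity enters through the head dimension.** With norms and the number of heads fixed, the vocabulary and the widths do not affect the bound. The training length for $\mathcal T$ grows as $\sqrt d$ until $d$ reaches order $\epsilon^{-2}$, unless the margin term dominates.

**The margin term is necessary.** Izzo et al. [8] ask whether the dependence on $\gamma$ matters empirically or is an artifact of their analysis. Theorems 3 and 4 show that no worst-case analysis can remove it.

## 5 Conclusions

We determined the worst-case training length of softmax transformers with local relative biases at every depth. Replacing sampling by Shapley–Folkman rounding lowers the exponent from $3$ to $2$, and explicit networks show that the resulting bound is tight. Our constants grow exponentially with the size of the query–key products, and we have not optimized them. The guarantees concern agreement on all short inputs and say nothing about training dynamics.

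## A Proofs of Main Results

### A.1 Proofs of Theorem 1 and Corollary 2: Length Gap

**Theorem 1 (restated).** *For $f\in\mathcal T$ and $N\ge1$, every input $x$ has a subsequence $z$ with $|z|\le N$ and $\|f(x)-f(z)\|\le C\rho(N)$.*

*Proof.* Attention outputs are convex combinations of values. By induction on the layer, all hidden states, queries, keys, values and outputs have norm at most $C$ on every input.

We first analyze one halving of an input $x$ of length $T$. A *schedule* consists of positive multiples $B_1\le\dots\le B_M$ of $\Delta$ and a tail length $B_{M+1}\ge1$, with
$$T=2(B_1+\dots+B_M)+B_{M+1}.$$
Cut $[T]$ into consecutive intervals $X_1^+,X_1^-,\dots,X_M^+,X_M^-$ with $|X_t^\pm|=B_t$, followed by the tail. For $\sigma\in\{\pm1\}^M$, let $z^\sigma$ be the subsequence that keeps each $X_t^{\sigma_t}$ and the tail. Its length $n=B_1+\dots+B_{M+1}$ does not depend on $\sigma$.

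A position $i\in[n]$ lies in a block $t(i)\in[M+1]$, at an offset $u(i)\in[B_{t(i)}]$. Its position $\pi(i)$ in $x$ is $2i-u(i)$ or $2i-u(i)+B_{t(i)}$, and in the tail it is the former. Hence
$$\pi(i)\ge i,\qquad \pi(i)\equiv i\pmod\Delta,\qquad|\pi(i)-2i|\le B_{t(i)}.\tag{1}$$
Put $B_0=0$ and $m_i=\sqrt{\min\{d,t(i)-1\}}\,B_{t(i)-1}$. Define
$$r_{\rm glob}(i)=\min\Big\{1,\frac{m_i+B_{t(i)}}i\Big\},\qquad r_{\rm loc}(i)=\mathbf 1\{u(i)\le\tau\}+\min\{1,\tau i^{-\gamma}\}.$$
Let $r^l=r_{\rm glob}+r_{\rm loc}$ if layer $l$ is biased, and $r^l=r_{\rm glob}$ otherwise.

We track errors along a Markov chain of positions $I_L=n,I_{L-1},\dots,I_0$. For each head let $S=\{0\le s\le\tau:\phi(s)=\phi^*\}$. Let $\kappa_l$ be the average of the point mass at $0$ and the uniform distributions on the nonempty sets $S$ of layer $l$. Given $I_l=i$, the chain takes one of two steps, each with probability $1/2$.

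- *Uniform step:* $I_{l-1}$ is uniform on $[i]$.
- *Local step:* draw $s\sim\kappa_l$, and set $I_{l-1}=i-s$ if $s<i$ and $I_{l-1}=i$ otherwise.

The chain does not depend on $\sigma$. In an unbiased layer, a local step does not move.

**Lemma 5.** *For every schedule there is $\sigma$ with $\|f(x)-f(z^\sigma)\|\le C\sum_{l=1}^L\mathbb E\,r^l(I_l)$.*

*Proof. Step 1: a normal form for a head.* Define
$$\Psi(i,j)=e^{\langle\mathbf q_i,\mathbf k_j\rangle}(\mathbf v_j,1),\qquad A_i=\frac1i\sum_{j\le i}\Psi(i,j),\qquad \operatorname{rat}(\mathbf a,a_0)=\mathbf a/a_0.$$
For $Z=(\mathbf a,a_0)$ and $Z'=(\mathbf a',a_0')$ with $a_0,a_0'>0$, we have $\operatorname{rat}Z-\operatorname{rat}Z'=[(a_0'-a_0)\operatorname{rat}Z+\mathbf a-\mathbf a']/a_0'$. Therefore
$$\|\operatorname{rat}Z-\operatorname{rat}Z'\|\le C\|Z-Z'\|\quad\text{if }\|\operatorname{rat}Z\|\le C\text{ and }a_0'\ge c.\tag{2}$$
Every convex combination of vectors $\Psi(i,j)$ meets both conditions.

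Let $\chi=\mathbf 1\{\phi^*=1\}$, so that $\chi+|S|\ge1$. For $i>\tau$ put
$$Z_i=\frac{\chi A_i+\sum_{s\in S}\Psi(i,i-s)}{\chi+|S|}.$$
The output $\mathbf o_i$ is obtained by applying $\operatorname{rat}$ to any positive multiple of
$$i^{-\phi^*}\sum_{j\le i}i^{\phi(i-j)}\Psi(i,j)=i^{1-\phi^*}A_i+\sum_{s=0}^\tau\big(i^{\phi(s)-\phi^*}-i^{-\phi^*}\big)\Psi(i,i-s).$$
By the margin condition and $\phi^*\ge1\ge\gamma$, this vector is within $C\tau i^{-\gamma}$ of $(\chi+|S|)Z_i$. Using (2) and boundedness, we get
$$\|\mathbf o_i-\operatorname{rat}Z_i\|\le C\min\{1,\tau i^{-\gamma}\}.\tag{3}$$
In an unbiased layer, $\mathbf o_i=\operatorname{rat}A_i$ exactly, for all $i\ge1$.

*Step 2: the error in one layer.* Write $z=z^\sigma$ and $\delta_i^l=\|\mathbf y_i^l(z)-\mathbf y^l_{\pi(i)}(x)\|$. Then $\delta_i^l\le C$, and $\delta_i^0=0$ by (1). Superscripts $x$ and $z$ indicate the input. For a head $(l,h)$, boundedness gives
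$$\|\Psi^z(i,j)-\Psi^x(\pi(i),\pi(j))\|\le C(\delta_i^{l-1}+\delta_j^{l-1}).\tag{4}$$
Define the imbalance
$$D_i^{lh}=\sum_{t<t(i)}\sigma_t\Big(\sum_{j\in X_t^+}-\sum_{j\in X_t^-}\Big)\Psi^x(\pi(i),j).$$
Twice a sum over $X_t^{\sigma_t}$ equals the sum over $X_t^+\cup X_t^-$ plus $\sigma_t$ times the difference of the two sums. Hence
$$\Big\|2\sum_{j\le i}\Psi^x(\pi(i),\pi(j))-\pi(i)A^x_{\pi(i)}-D_i^{lh}\Big\|\le CB_{t(i)},$$
where the right side accounts for the current pair of blocks, or for the tail. Divide by $2i$ and apply (1) and (4):
$$\|A_i^z-A^x_{\pi(i)}\|\le C\Big(\delta_i^{l-1}+\frac1i\sum_{j\le i}\delta_j^{l-1}+\frac{\|D_i^{lh}\|+B_{t(i)}}i\Big).\tag{5}$$

If $u(i)>\tau$, then $\pi(i-s)=\pi(i)-s$ for $0\le s\le\tau$. So (4) also compares the local terms of $Z_i^z$ and $Z^x_{\pi(i)}$. Combine (2)–(5), using $\pi(i)\ge i$ in (3) and the Lipschitz property of the MLP. With
$$F_i^l=\min\Big\{1,\frac{\sum_h\|D_i^{lh}\|+B_{t(i)}}i\Big\},$$
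we obtain
$$\delta_i^l\le C\Big(\mathbb E\big[\delta^{l-1}_{I_{l-1}}\mid I_l=i\big]+F_i^l+\mathbf 1\{l\text{ is biased}\}\,r_{\rm loc}(i)\Big).\tag{6}$$
The truncation in $F_i^l$ is allowed because $\delta_i^l\le C$. Inequality (6) also holds when $u(i)\le\tau$: a biased layer then has $r_{\rm loc}(i)\ge1$, and an unbiased layer needs only (2) and (5).

Take expectations in (6) and iterate over the layers. Since $\|f(x)-f(z)\|\le R\delta_n^L$, it remains to find $\sigma$ such that
$$\sum_l\mathbb E F^l_{I_l}\le C\sum_l\mathbb E\,r_{\rm glob}(I_l).\tag{7}$$

*Step 3: rounding.* Let $\mathcal I=\{i:0<m_i\le i\}$. Outside $\mathcal I$, either every $D_i^{lh}$ is zero or $r_{\rm glob}(i)=1$. In both cases $F_i^l\le r_{\rm glob}(i)$. For $i\in\mathcal I$, put $\omega_i^l=\Pr(I_l=i)/(i\,m_i)$.

The feature map $\Phi(\mathbf q)=\bigoplus_{r\ge0}\mathbf q^{\otimes r}/\sqrt{r!}$ satisfies $\langle\Phi(\mathbf q),\Phi(\mathbf k)\rangle=e^{\langle\mathbf q,\mathbf k\rangle}$. Using the keys and values computed on $x$, define
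$$\mathbf a_t=\bigoplus_{l,h}\Big(\sum_{j\in X_t^+}-\sum_{j\in X_t^-}\Big)\Phi(\mathbf k_j^{lh})\otimes(\mathbf v_j^{lh},1),\qquad \|\mathbf a_t\|\le CB_t.$$
The second tensor factor is taken in $\operatorname{range}(V)\oplus\mathbb R$, which has dimension at most $d+1$.

For a position $p$ of $x$, let $\Gamma_p^{lh}$ select the component $(l,h)$ and contract its first factor with $\Phi(\mathbf q_p^{lh})$. This operator has norm at most $C$ and rank at most $d+1$. Neither it nor $\mathbf a_t$ depends on $\sigma$, and
$$D_i^{lh}=\Gamma^{lh}_{\pi(i)}\sum_{t\le t(i)-1}\sigma_t\mathbf a_t.$$

Apply Lemma 8 to the operators $\sqrt{\omega_i^l}\,\Gamma_p^{lh}$ with times $t(i)-1$. Here $l,h$ range over all heads, $i$ ranges over $\mathcal I$, and $p$ ranges over the at most two possible values of $\pi(i)$. We get signs with
$$\sum_{l,h,i}\omega_i^l\|D_i^{lh}\|^2\le C\sum_{l,i}\omega_i^lm_i^2.$$
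By Cauchy–Schwarz,
$$\sum_{l,h,i}\Pr(I_l=i)\frac{\|D_i^{lh}\|}i=\sum_{l,h,i}\omega_i^lm_i\|D_i^{lh}\|\le C\sum_{l,i}\omega_i^lm_i^2=C\sum_{l,i}\Pr(I_l=i)\frac{m_i}i.$$
On $\mathcal I$, both $m_i/i$ and $\min\{1,B_{t(i)}/i\}$ are at most $r_{\rm glob}(i)$. This proves (7) and the lemma. $\square$

We next prove the following claim.

$(\ast)$ *Every input $x$ of length $T\ge2$ has a subsequence $z$ with $|z|\le3T/4$ and $\|f(x)-f(z)\|\le C\rho(T)$.*

Let $w$ be the least multiple of $\Delta$ that exceeds $L\tau$, so $w\asymp\tau+\Delta$. Put
$$\nu=\big\lceil\min\{\sqrt d,(T/w)^{1/3}\}\big\rceil,\qquad\eta(i)=\sqrt{\nu w/i}.$$
If $T\le w$, then $\rho(T)\ge c$. If $T>w$, then $\eta(T)\le C\rho(T)$. So whenever $T<400\nu w$ we have $\rho(T)\ge c$, and a single token satisfies $(\ast)$. Assume from now on that $T\ge400\nu w$.

*The schedule.* Take $B_t=w\lceil t/\nu\rceil$ for $t\le M$, with $M$ as large as possible subject to $B_{M+1}\ge2w$. Since $T\ge wM^2/\nu$, we have $M\le\sqrt{\nu T/w}$. Either $\nu\ge\sqrt d$, or $\nu^3\ge T/w$ and hence $M\le\nu^2$. In both cases
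$$\sqrt{\min\{d,M\}}\le\nu.\tag{8}$$
Maximality of $M$ gives
$$B_{M+1}\le4w+2wM/\nu\le3\sqrt{wT/\nu}\le3T/20.$$
Thus $T/2\le n\le3T/4$, and all tail positions satisfy $i\ge T/4$.

If $t=t(i)\ge2$, then $i\ge wt(t-1)/(2\nu)\ge wt^2/(4\nu)$. That is,
$$w\,t(i)\le2\sqrt{\nu wi}.\tag{9}$$

*The error terms.* Suppose $i>\nu w$, so that $w\le\sqrt{wi/\nu}$ and $t(i)\ge2$. By (9), every $B_t$ with $t\le\min\{t(i),M\}$ is at most $3\sqrt{wi/\nu}$. If $i$ is in the tail, then also $B_{M+1}\le6\sqrt{wi/\nu}$. Together with (8), this gives
$$r_{\rm glob}(i)\le9\eta(i).\tag{10}$$
For $i\le\nu w$, (10) is trivial.

Call $i$ a *seam* if $u(i)\le\tau$. There are at most $2\sqrt{\nu wi}$ seams in $[i]$. This follows from (9) if $t(i)\ge2$, and from $i\le w$ if $t(i)=1$. Hence the $j$-th seam is at a position at least $j^2/(4\nu w)$.

*The law of the chain.* Let $\alpha=(1-\gamma)/4$ if $\gamma<1$, and $\alpha=1/4$ if $\gamma=1$. Let $\mathcal U_l$ be the event that a uniform step occurs between $I_L$ and $I_l$.

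Outside $\mathcal U_l$ we have $I_l\ge n-L\tau\ge n/2$ and $u(I_l)\ge 2w-L\tau>\tau$. There $r^l(I_l)\le C(\eta(n)+\tau n^{-\gamma})$.

On $\mathcal U_l$, downward induction on $l$ gives
$$\Pr(I_l=j,\ \mathcal U_l)\le Cn^{\alpha-1}j^{-\alpha}.\tag{11}$$
Indeed, the first uniform step puts mass at most $2/n$ on each position. A later local step at most doubles the bound, since $j^{-\alpha}$ is decreasing. A later uniform step multiplies it by at most $1+1/\alpha$, since $\sum_{i\ge j}i^{-1-\alpha}\le(1+1/\alpha)j^{-\alpha}$.

We now sum the three parts of $r^l$ against (11). By (10), the first part contributes at most $Cn^{\alpha-1}\sum_{i\le n}i^{-\alpha}\eta(i)\le C\eta(n)$. The seams contribute at most
$$Cn^{\alpha-1}\sum_{j\le2\sqrt{\nu wn}}\Big(\frac{j^2}{4\nu w}\Big)^{-\alpha}\le C\eta(n).$$
If $\gamma<1$, the term $\min\{1,\tau i^{-\gamma}\}$ contributes at most $C\tau n^{-\gamma}$, because $\alpha+\gamma<1$. If $\gamma=1$, this term is at most $\eta(i)$ and is already covered. Lemma 5 now gives $(\ast)$.

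*Iteration.* Apply $(\ast)$ until the length is at most $N$. In reverse order, the lengths to which it is applied are at least $N,\frac43N,(\frac43)^2N,\dots$. For $a\ge1$ we have $\rho(aN)\le a^{-\min\{1/3,\gamma\}}\rho(N)$. So the errors sum to at most $C\rho(N)$. $\blacksquare$

**Corollary 2 (restated).** *$G(N;\mathcal T)\le C\rho(N)$.*

*Proof.* Run $f$ and $g$ in orthogonal parts of one residual stream and subtract their outputs. This represents $f-g$ as a transformer with $2H$ heads, norm bound $2R$, and the same $L,d,\tau,\Delta,\gamma$. Apply Theorem 1 to it. Solving $C\rho(N)\le\epsilon$ gives the stated training length. $\blacksquare$

### A.2 Proof of Theorem 3: Existence of Hard Instances

**Theorem 3 (restated).** *Let $L,H,R\ge2$, $d\ge64$ and $\Delta\le\tau$. Some ReLU transformer $f\in\mathcal T$ of width $O(d)$, with $\mathbf p_i=\mathbf 0$ and nonnegative biases in the first layer only, vanishes up to length $N$ and has $\sup_xf(x)\ge c\min\{1,\rho(N)\}$.*

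*Proof.* We give one construction for each term of $\rho$, and take the one with the larger supremum. Both have $Q=K=0$ and write each computed quantity into unused coordinates. Unused heads have $V=0$, and unused MLPs have $W_2=0$. The bound on $G$ follows by taking $g=0$.

*The margin term.* Use the alphabet $\{0,1\}$ and scalar values $v_j=x_j$. Head 1 has $\phi(0)=2$ and $\phi(s)=2-\gamma$ for $1\le s\le\tau$. Head 2 has $\phi=2$ on $\{0,\dots,\tau\}$. Let $o^1,o^2$ be their outputs at the last position $n$. The MLP computes
$$f=(\theta o^2-o^1)_+,\qquad\theta=\tfrac13\min\{1,\tau N^{-\gamma}\}.$$

Let $n\le N$ and $\tau'=\min\{\tau,n-1\}$. Put $a=(\tau'+1)n^{-\gamma}$, so $a\ge\min\{1,\tau N^{-\gamma}\}$. Each unnormalized weight of head 1 is at least $n^{-\gamma}$ times the corresponding weight of head 2. The total weight is at most $2n^2+\tau'n^{2-\gamma}$ in head 1, and at least $(\tau'+1)n^2$ in head 2. The values are nonnegative, so
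$$o^1\ge\frac a{2+a}\,o^2\ge\theta o^2,$$
and $f=0$. On the input $1^{n-1}0$ with $n\to\infty$, we have $o^1\to0$ and $o^2\to\tau/(\tau+1)$. Thus $\sup f\ge\theta/2$.

*The rounding term.* Let $k$ be the largest power of two that is at most $\min\{d,\max\{64,(N/\tau)^{2/3}\}\}$. Use the alphabet $[k]$, embedded as basis vectors $\mathbf e_a$.

In layer 1, an unbiased head computes the histogram $\mu_i$ of the first $i$ tokens. A second head, with $\phi=2$ on $\{0,\dots,\tau\}$, computes a weighted histogram $\lambda_i$. Let $\mathbf u$ be the uniform probability vector, and let $\mathsf H$ be the $k\times k$ orthogonal Hadamard matrix. The first MLP computes
$$J_i=\frac{\|\mu_i-\mathbf u\|_1+\|\mathsf H(\mathbf e_{x_i}-\lambda_i)\|_1}{\sqrt k}.$$
This takes $4k$ ReLU units, with $\|W_1\|,\|W_2\|,\|\mathbf b\|\le2$. Layer 2 computes $J=\frac1n\sum_{i\le n}J_i$ and outputs $f=(\theta-J)_+$, where $\theta\le1$ is chosen below.

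The entries of $\mathsf H$ are $\pm1/\sqrt k$, so $\|\mathbf v\|_\infty\le\|\mathsf H\mathbf v\|_1/\sqrt k\le\|\mathbf v\|$ for every $\mathbf v$. In particular,
$$J_i\ge\frac{\|\mu_i-\mathbf u\|_1}{\sqrt k}+1-\lambda_i(x_i).\tag{12}$$
The first term penalizes long runs of one letter, and the second penalizes changes of letter. A short input cannot make both small.

**Lemma 6.** *Every input of length $n$ has $J\ge\frac1{128}\min\{(\tau\sqrt k/n)^{1/2},\,k^{-1/2}\}$.*

*Proof.* Suppose first that $n<16\tau$. Then $\lambda_i(a)\le i\mu_i(a)/\min\{i,\tau+1\}\le16\mu_i(a)$ for every letter $a$. So at each position, either $\lambda_i(x_i)\le\frac12$ or $\mu_i(x_i)>\frac1{32}\ge\frac1k+\frac1{64}$. In both cases (12) gives $J_i\ge1/(64\sqrt k)$.

Now let $n\ge16\tau$, and put $\ell=\lfloor\min\{(n\tau k^{3/2})^{1/2},n/2\}\rfloor\ge8\tau$. Call a position $i>\tau$ *fresh* if $x_i$ occurs at most $(\tau+1)/2$ times among positions $i-\tau,\dots,i$. At a fresh position,
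$$1-\lambda_i(x_i)\ge\frac{i^2(\tau+1)/2}{i^2(\tau+1)+i}\ge\frac13.$$
Let $\mathbf w_i=i(\mu_i-\mathbf u)$. For $i\in[n-\ell]$, call the interval $(i,i+\ell]$ *unbalanced* if $\|\mathbf w_i\|_1+\|\mathbf w_{i+\ell}\|_1\ge\ell/4$, and *balanced* otherwise. One of the two kinds occurs at least $n/4$ times.

If at least $n/4$ intervals are unbalanced, then $\sum_i\|\mathbf w_i\|_1\ge n\ell/32$. Therefore
$$J\ge\frac{\ell}{32n\sqrt k}\ge\frac1{128}\min\{(\tau\sqrt k/n)^{1/2},k^{-1/2}\}.$$

In a balanced interval, the vector of letter counts is within $\ell/4$ of $\ell\mathbf u$ in the $\ell_1$ norm. So at least $k/2$ letters occur at least $\ell/(2k)$ times each. The first $\lfloor(\tau+1)/2\rfloor\ge\tau/2$ occurrences of a letter in the interval are fresh, unless they lie in its first $\tau$ positions. The number of fresh positions in the interval is therefore at least
$$\tfrac14\min\{k\tau,\ell\}-\tau\ge\tfrac18\min\{k\tau,\ell\}.$$
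Each position lies in at most $\ell$ intervals. If at least $n/4$ intervals are balanced, it follows that $J\ge\frac1{96}\min\{k\tau/\ell,1\}$. Since $k\tau/\ell\ge(\tau\sqrt k/n)^{1/2}$, the lemma follows. $\square$

Set $\theta=\frac1{128}\min\{(\tau\sqrt k/N)^{1/2},k^{-1/2}\}$. By Lemma 6, $f$ vanishes up to length $N$.

Next take $x=(1^m2^m\cdots k^m)^m$, of length $km^2$. Every prefix satisfies $\|\mu_i-\mathbf u\|_1\le2km/i$. Outside the first $\tau$ positions of each run, $\|\mathbf e_{x_i}-\lambda_i\|\le2/i$. Hence
$$J\le\frac{2\tau}m+\frac{2+2m\sqrt k}{km^2}\big(1+\log(km^2)\big)\longrightarrow0\qquad(m\to\infty),$$
and $\sup f=\theta$.

Finally, the choice of $k$ gives $k\ge\frac12\min\{d,(N/\tau)^{2/3}\}$ and $k^{-1/2}\ge\min\{\frac18,(\tau/N)^{1/3}\}$. So
$$\theta\ge c\min\{1,(\tau\sqrt d/N)^{1/2},(\tau/N)^{1/3}\}.$$
As $\Delta\le\tau$, this completes the proof. $\blacksquare$

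### A.3 Proof of Theorem 4: Late or No Positional Information

**Theorem 4 (restated).** *For $L\ge1$ and $H,R,d\ge2$, we have $G(N;\mathcal T_{\rm none})\asymp\rho_0(N)$ and $G(N;\mathcal T_{\rm last})\asymp\min\{1,\rho_0(N)+\tau N^{-\gamma}\}$.*

*Proof. Upper bounds.* We may take $\Delta=1$. For $\mathcal T_{\rm none}$, read $\tau=0$ below; Lemma 5 does not use $\tau$ when no layer is biased. We prove $(\ast)$ with $\rho_0(T)+\tau T^{-\gamma}$ in place of $\rho(T)$. This quantity is at least $(1+\tau)/T$, so we may assume $T\ge8(\tau+2)$.

Take $B_1=\dots=B_M=1$ and a tail of length $\tau+1$ or $\tau+2$, according to parity. Then $n\le3T/4$, and all tail positions are at least $T/4$. With $r_0(i)=\sqrt{\min\{d,i\}}/i$, we have
$$r_{\rm glob}(i)\le3r_0(i)+4\tau/T.$$
The term $r_{\rm loc}$ appears only at $I_L=n$, where it is at most $\tau n^{-\gamma}$.

Only the first step of the chain can be a nonzero shift. Conditioning on the types of the steps and on this shift gives, for $l\ge1$,
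$$\mathbb E\,r_0(I_l)\le\max_{0\le j\le L-1}\ \max_{n-\tau\le i\le n}(\mathsf A^jr_0)(i).$$
Let $\Lambda(i)=1+\log_+(i/d)$. Direct summation gives
$$(\mathsf Ar_0)(i)\le\frac{2\sqrt{\min\{d,i\}}+\sqrt d\log_+(i/d)}i\le2r_0(i)\Lambda(i).$$
Since $\Lambda$ is nondecreasing, $\mathsf A^jr_0\le2^jr_0\Lambda^j$. Thus $\mathbb E\,r_0(I_l)\le C\rho_0(T)$, and Lemma 5 gives the modified $(\ast)$.

For $a\ge1$ we have
$$\rho_0(aN)\le a^{-1/2}(1+\log a)^{L-1}\rho_0(N)\le Ca^{-1/3}\rho_0(N).$$
The iteration and the passage to $f-g$ are now the same as in Section A.1. Boundedness of the outputs also gives $G\le C$.

*Lower bounds.* For the term $\tau N^{-\gamma}$, place the first construction of Section A.2 in the last layer. It remains to obtain $\rho_0(N)$ within $\mathcal T_{\rm none}$.

Suppose $L=1$. Let $k=\min\{d,N\}$ and use the alphabet $\{0,\dots,k\}$, with $E(0)=\mathbf 0$ and $E(a)=\mathbf e_a$ otherwise. One head computes the frequencies $\mu(1),\dots,\mu(k)$. The MLP computes
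$$f=\frac1{\sqrt k}\sum_{a=1}^k\Big[\mu(a)_+-2\big(\mu(a)-\tfrac1{2N}\big)_++\big(\mu(a)-\tfrac1N\big)_+\Big].$$
With two units for the middle term, all norms are at most $2$. Each bracket vanishes unless $0<\mu(a)<1/N$, so $f$ vanishes up to length $N$. An input of length $2N$ that contains each nonzero letter once has $f=\sqrt k/(2N)=\rho_0(N)/2$.

Suppose $L\ge2$. Let $k=2\lfloor\min\{d,2N\}/2\rfloor$ and use the alphabet $[k]$. Layer 1 computes $J(i)=\|\mu_i-\mathbf u\|_1/\sqrt k$. Each later layer adds to this coordinate its own prefix average. The last MLP outputs $(\theta-\bar J)_+$, where
$$\bar J=\big((\mathrm{Id}+\mathsf A)^{L-1}J\big)(n)\ge(\mathsf A^{L-1}J)(n).$$
On $(12\cdots k)^m$ we have $J(i)\le\sqrt k/i$, so $\bar J\to0$ as $m\to\infty$. It therefore suffices to show that $\bar J\ge c\rho_0(N)$ whenever $n\le N$. We can then take $\theta=c\rho_0(N)\le1$.

Letter counts are integers, so every input has $J(i)\ge\sqrt k\operatorname{dist}(i/k,\mathbb Z)/i$. For $i\le k/2$ this bound equals $1/\sqrt k$. Its sum over $(a-1)k<i\le ak$ is at least $\sqrt k/(4a)$. Using the first fact when $n\le k$ and the second when $n>k$, we get
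$$\sum_{i\le n}J(i)\ge\frac{\sqrt k}8\log(1+n/k).$$
Moreover,
$$\sum_{i\le n}\frac{\log^j(1+i/k)}i\ge\int_0^n\frac{\log^j(1+t/k)}{k+t}\,dt=\frac{\log^{j+1}(1+n/k)}{j+1}.$$
By induction, $(\mathsf A^jJ)(n)\ge\sqrt k\log^j(1+n/k)/(8\,j!\,n)$ for $j\ge1$.

Put $h(y)=\log^{L-1}(1+y)/y$. We have shown that $\bar J\ge c\,h(n/k)/\sqrt k$ for all $n$, and that $\bar J\ge1/\sqrt k$ for $n\le k/2$. On $[\frac12,\infty)$ the function $h$ is positive, continuous and eventually decreasing. So it is bounded there, and $h(Y)\le Ch(y)$ for $\frac12\le y\le Y$. For every $n\le N$ it follows that
$$\bar J\ge c\,\frac{h(N/k)}{\sqrt k}=c\,\frac{\sqrt k}N\log^{L-1}(1+N/k)\ge c\rho_0(N).$$
The last step uses $k\ge\frac12\min\{d,N\}$ and $N/k\ge\max\{\frac12,N/d\}$. $\blacksquare$

## B Useful Lemmas

**Lemma 7 (causal Shapley–Folkman–Starr bound).** *Let $\mathbf a_1,\dots,\mathbf a_M$ lie in a real Hilbert space, with $\|\mathbf a_t\|\le\beta_t$ and $\beta_1\le\dots\le\beta_M$. Let $(\Gamma_j)$ be a finite family of bounded finite-rank operators on this space, with times $t_j\in[M]$. Then some $\sigma\in\{\pm1\}^M$ satisfies*
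$$\sum_j\Big\|\Gamma_j\sum_{t\le t_j}\sigma_t\mathbf a_t\Big\|^2\le\sum_j\beta_{t_j}^2\|\Gamma_j\|_{\rm HS}^2.$$

For a single identity operator on $\mathbb R^r$, this is the Shapley–Folkman–Starr bound [13] for the sets $\{\pm\mathbf a_t\}$: their sum comes within $\beta_M\sqrt r$ of the origin, whatever $M$ is. For a single general operator, it is Banaszczyk's ellipsoid theorem [2]. With equal $\beta_t$, it follows up to a constant from the subgaussian prefix theorem of [11]. We give a direct proof. It combines the elimination of fractional variables, as in [4, 13], with the orthogonal phases of the Gram–Schmidt walk [3].

*Proof.* Let $\Gamma=(\Gamma_j)_j$ map into the direct sum of the ranges. Let $\Pi_t$ project onto the components with $t_j\ge t$, and put $\mathbf c_t=\Pi_t\Gamma\mathbf a_t$. The left side of the claim is $\|\sum_t\sigma_t\mathbf c_t\|^2$.

Start from $\xi=\mathbf 0\in[-1,1]^M$, and call $t$ *fractional* if $|\xi_t|<1$. While a fractional index remains, perform the following round.

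1. Let $p$ be the least fractional index. Choose $\zeta_p\in[-1,1]$ with $|\xi_p+\zeta_p|=1$.
2. For the other fractional indices, choose $\zeta_t$ subject to $|\xi_t+\zeta_t|\le1$ so as to minimize the norm of $\mathbf h_p=\zeta_p\mathbf c_p+\sum_{t>p}\zeta_t\mathbf c_t$. All remaining $\zeta_t$ are zero.
3. Replace $\xi$ by $\xi+\zeta$.

The process ends at a sign vector $\sigma$ with $\sum_t\sigma_t\mathbf c_t=\sum_p\mathbf h_p$.

By optimality, $\mathbf h_p$ is orthogonal to $\mathbf c_t$ for each $t$ that is still fractional after the round. All later increments are combinations of those $\mathbf c_t$. So the vectors $\mathbf h_p$ are mutually orthogonal.

Shrinking $(\zeta_t)_{t>p}$ toward zero preserves feasibility, so optimality also gives $\langle\mathbf h_p,\sum_{t>p}\zeta_t\mathbf c_t\rangle\le0$. Moreover $\Pi_p\mathbf h_p=\mathbf h_p$, since $\mathbf h_p$ involves only indices $t\ge p$. Therefore
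$$\|\mathbf h_p\|^2\le\zeta_p\langle\mathbf h_p,\mathbf c_p\rangle=\zeta_p\langle\Gamma^*\mathbf h_p,\mathbf a_p\rangle\le\beta_p\|\Gamma^*\mathbf h_p\|.$$

Discard the zero increments and normalize the others to orthonormal vectors $\hat{\mathbf h}_p$. Then $\|\mathbf h_p\|\le\beta_p\|\Gamma^*\hat{\mathbf h}_p\|$, and $\Pi_t\hat{\mathbf h}_p=\hat{\mathbf h}_p$ for $t\le p$. With $\beta_0=0$,
$$\begin{aligned}\Big\|\sum_p\mathbf h_p\Big\|^2&\le\sum_p\beta_p^2\|\Gamma^*\hat{\mathbf h}_p\|^2=\sum_t(\beta_t^2-\beta_{t-1}^2)\sum_{p\ge t}\|\Gamma^*\Pi_t\hat{\mathbf h}_p\|^2\\&\le\sum_t(\beta_t^2-\beta_{t-1}^2)\|\Pi_t\Gamma\|_{\rm HS}^2=\sum_j\beta_{t_j}^2\|\Gamma_j\|_{\rm HS}^2.\qquad\blacksquare\end{aligned}$$

**Lemma 8.** *In the setting of Lemma 7, suppose that each $\Gamma_j$ has rank at most $r$. Then some $\sigma\in\{\pm1\}^M$ satisfies*
$$\sum_j\Big\|\Gamma_j\sum_{t\le t_j}\sigma_t\mathbf a_t\Big\|^2\le4\sum_j\min\{r,t_j\}\,\beta_{t_j}^2\|\Gamma_j\|^2.$$

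*Proof.* Write the right side as $4\Omega$. Split each prefix sum into its terms with $t\le r$ and its terms with $t>r$.

Under independent uniform signs, the first parts contribute at most $\Omega$ in expectation. Fix signs for $t\le r$ that achieve this. Choose the remaining signs by applying Lemma 7 to $(\mathbf a_t)_{t>r}$ and the operators with $t_j>r$. Since $\|\Gamma_j\|_{\rm HS}^2\le r\|\Gamma_j\|^2$, the second parts also contribute at most $\Omega$. The inequality $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ completes the proof. $\blacksquare$
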